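# DC power grids with ideal constant-power loads: The exact loadability limit under passive linear dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility of the power flow equations is commonly taken to be the limit of long-term operation of a DC grid. We determine the actual limit for ideal constant-power loads of either sign and passive linear network dynamics.

The feasible power demands are known to form an intersection of half-spaces. We show that a demand can be supplied along a bounded trajectory with positive load voltages only if it lies in those half-spaces whose normal is at least as large at every consuming node as at every generating node. Conversely, suppose that these inequalities are strict, that some node consumes, and that every line has positive inductance. Then local passive filters, designed for that demand, supply it on a locally exponentially stable periodic orbit.

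Consequently, feasibility is necessary if no load generates or at most one load consumes. In general the static limit can be exceeded by an arbitrarily large factor, provided that large voltage swings are allowed. We also identify the boundary points that can be crossed with small ripple, and give a four-state RLC feeder that has a stable periodic orbit but no equilibrium.

## I. Introduction

Long-term voltage stability is usually studied through a static problem. One asks whether the power flow equations have a solution, and interprets the absence of a solution as voltage collapse. Inductors and capacitors are left out because they do not affect equilibria. However, a grid does not have to be at equilibrium to supply its loads. It is therefore natural to ask which static limits bind every trajectory.

For DC grids with constant-power loads the static problem is well understood. The papers [1], [2] show that the set $\mathcal F$ of feasible demands is an intersection of explicit half-spaces $H_\lambda$, and that each feasible demand has exactly one long-term voltage semi-stable operating point. They allow demands of either sign. Related LMI and convexity results were obtained in [3] and [4].

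Less is known about the dynamics outside $\mathcal F$. The paper [5] describes collapse after a generic saddle-node bifurcation. The paper [6] proves that all solutions of a monotone first-order model collapse when there is no equilibrium, but that model has no inductors. The papers [7], [8] use capacitors or passive damping to stabilize an existing equilibrium. The paper [9] studies loadability when the loads are forced periodically.

In this paper the sources and demands are constant, and the network is passive, linear and time-invariant. The loads are ideal, meaning that they draw their power at every instant. As in [1], no operational limits are imposed, and the load nodes form a connected graph.

### Contribution

We call a load a *consumer* if its demand is positive and a *generator* if its demand is negative. A normal $\lambda$ is *ordered* if $\lambda_i\le\lambda_l$ for every generator $i$ and consumer $l$. Our results are the following.

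- **M1.** A feeder with three loads, three capacitors and one inductor can have an exponentially stable periodic orbit, with arbitrarily small ripple, at an infeasible demand (Theorem 2.5).
- **M2.** Every half-space with an ordered normal binds all bounded trajectories with positive load voltages, for all passive dynamics. Hence feasibility is necessary if there is no generator or at most one consumer (Theorem 3.1, Corollary 3.2).
- **M3.** There are no other limits. If a demand with a consumer lies strictly inside these half-spaces, then local passive filters supply it on an exponentially stable periodic orbit (Theorem 3.9).
- **M4.** A demand on the boundary of $\mathcal F$ can be scaled up if and only if its normal is not ordered. A small relative overload $\tau$ is then possible with ripple of order $\sqrt\tau$ throughout the grid, and this order is optimal (Theorem 3.11).
- **M5.** If there is a consumer, local passive filters can hold the grid arbitrarily close to any operating point with invertible Jacobian, including a long-term voltage unstable one (Theorem 3.12).

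Results **M3**–**M5** hold for every topology and all given positive line inductances. Their stability statements are local. The filters depend on the grid and the demand, may have high order, and may contain ideal transformers. In **M3** the voltages on the line side of the filters may be large and may change sign. In **M1**, **M4** and **M5** all node voltages stay close to positive constants.

Several ingredients are classical. Regarding **M2**, power balances between frequencies in nonlinear resistors go back to [10]. Regarding **M1**, we use the fold–Hopf mechanism [11, Sec. 7.4]. Regarding **M3**–**M5**, we use nested time scales in the manner of [12], and the stabilization of a subcritical oscillation by a complex gain resembles [13]. Result **M5** is related to vibrational control [14], but needs no applied signal. To our knowledge, neither the characterization in **M2**–**M4** nor stable operation of such a DC grid outside $\mathcal F$ has been published before.

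### Organization

Section II recalls the static theory, states the dynamic problem and presents the example. Section III proves **M2**–**M5**, and Section IV concludes. Technical proofs are collected in the Appendix.

### Notation

We write $[x]=\operatorname{diag}(x)$, and $\mathbb 1$ for the all-ones vector. Vector inequalities are element-wise, and $\succ$ refers to definiteness. The imaginary unit is $j$. For Jacobians and their determinants, $\mathbb C$ is identified with $\mathbb R^2$. A real matrix is *accretive* if its symmetric part is positive definite. A periodic solution is called *exponentially stable* if it is locally orbitally exponentially stable.

## II. The problem of sustained operation

### A. Feasible power demands

Consider a connected grid with $n$ load nodes and with sources at fixed positive voltages. The load nodes and the lines between them are assumed to form a connected graph. Let $Y$ be the load block of the Kirchhoff matrix, let $\mathcal I^*\ge0$ be the source-injected currents, and let $V^*=Y^{-1}\mathcal I^*>0$ be the open-circuit voltages. Constant load voltages $x$ supply the demand

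$$P_c(x)=[x](\mathcal I^*-Yx).$$

The set of feasible demands is $\mathcal F=\{P_c(x)\mid x>0\}$. We let $\mathcal D$ denote the set of long-term voltage stable operating points. Define

$$h(\lambda)=\tfrac12([\lambda]Y+Y[\lambda]),\qquad \Lambda=\{\lambda\mid h(\lambda)\succ0\}.$$

For $\lambda\in\Lambda$ put

$$\varphi(\lambda)=\tfrac12h(\lambda)^{-1}[\lambda]\mathcal I^*,\qquad \pi(\lambda)=\|\varphi(\lambda)\|^2_{h(\lambda)}>0,\qquad H_\lambda=\{P\mid\lambda^\top P\le\pi(\lambda)\}.$$

We also use the symmetric matrix

$$B(x)=[x]Y[x]-[P_c(x)]=-\frac{\partial P_c}{\partial x}(x)\,[x].$$

**Proposition 2.1** ([1, Sec. III]).

1. Every $\lambda\in\Lambda$ is positive, and for all $x\in\mathbb R^n$,
$$\lambda^\top P_c(x)=\pi(\lambda)-\|x-\varphi(\lambda)\|^2_{h(\lambda)}.\tag{1}$$
2. We have $\mathcal F=P_c(\mathbb R^n)=\bigcap_{\lambda\in\Lambda}H_\lambda$, and the $H_\lambda$ are all the supporting half-spaces of $\mathcal F$.
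3. The map $P_c$ is a bijection from $\mathcal D$ to $\operatorname{int}\mathcal F$ and from $\partial\mathcal D$ to $\partial\mathcal F$. Each point of $\partial\mathcal F$ has an outward normal $\lambda\in\Lambda$, unique up to scaling. Its operating point is $\varphi(\lambda)$.
4. A vector $x>0$ lies in $\mathcal D$ if and only if $B(x)\succ0$. It lies in $\partial\mathcal D$ if and only if $B(x)$ has a positive kernel vector. In that case $B(x)\succeq0$, and its kernel is spanned by the normal at $P_c(x)$.

A quadratic function that is bounded above attains its maximum. Hence item 2 implies that $\lambda\in\Lambda$ whenever $\lambda\neq0$ and $\lambda^\top P$ is bounded above on $\mathcal F$.

### B. Passive dynamics and sustainable power demands

Let $V_i(t)$ be the voltage at the terminals of load $i$. The load draws the current $J_i=P_i/V_i$.

**Definition 2.2.** A *passive model* of the grid is a system

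$$\dot z=Fz+GJ,\qquad V=V^*-G^\top Qz,\qquad J=[V]^{-1}P,\tag{2}$$

where $Q\succ0$, $QF+F^\top Q\preceq0$, $F$ is invertible, and

$$-G^\top QF^{-1}G=Y^{-1}+[r]\quad\text{for some } r\ge0.$$

A demand $P$ is *sustainable* if some passive model has a bounded solution on $[0,\infty)$ with $V(t)>0$.

At steady state a passive model is the given grid, with optional resistances $r_i$ in series with the loads. Such resistances cannot enlarge $\mathcal F$.

Our limits hold for all passive models. Our constructions use a much smaller class, in which the lines are given and only local components are added.

**Definition 2.3.** In a *filtered grid*, each line has its given resistance in series with a given positive inductance. Let $U_i$ be the voltage of node $i$, and $I_i$ the net line current arriving there. Load $i$ is connected to its node through a two-port *filter*

$$C_i\dot x_i=I_i-J_i,\qquad \dot z_i=F_iz_i+G_i\binom{-J_i}{I_i},\qquad \binom{V_i}{U_i}=x_i\mathbb 1+G_i^\top Q_iz_i.\tag{3}$$

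Here $C_i>0$, $Q_i\succ0$, $Q_iF_i+F_i^\top Q_i\prec0$, and the transfer matrix is symmetric.

Without $z_i$, the filter is a shunt capacitor. In general it is passive and reciprocal, so it can be built from resistors, inductors, capacitors and ideal transformers [15].

At steady state we have $I_i=J_i$ and $U_i-V_i=r_iJ_i$ with $r_i\ge0$, and $J$ determines all states. Adding the stored energies of the lines and filters, measured from the open-circuit equilibrium, shows that a filtered grid is a passive model.

**Problem 2.4.** Which demands are sustainable, and which of them can a filtered grid supply in a stable manner?

### C. An academic example

Consider a source $E$ that feeds three loads in a row. The first line has resistance $\delta$ and inductance $L$. The other two lines have conductances $1$ and $2$. Each load has a shunt capacitor, so that

$$\begin{aligned}
L\dot I_0&=E-\delta I_0-V_1,\\
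C_1\dot V_1&=I_0-(V_1-V_2)-P_1/V_1,\\
C_2\dot V_2&=(V_1-V_2)-2(V_2-V_3)-P_2/V_2,\\
C_3\dot V_3&=2(V_2-V_3)-P_3/V_3.
\end{aligned}\tag{4}$$

**Theorem 2.5 (M1).** There is a nonempty open set of positive parameters $E,\delta,L,C_1,C_2,C_3$ and demands $P_1,P_3>0>P_2$ for which (4) has no equilibrium, but has an exponentially stable periodic solution. The parameters can be chosen so that $V(t)$ stays arbitrarily close to $(2,3,2)^\top$ on this solution.

The proof, with explicit parameters, is given in Appendix B.

The mechanism is as follows. Consumer 1 has negative incremental resistance and excites an oscillation, thereby turning DC power into AC power. Generator 2 has positive incremental resistance and rectifies part of this power. The process is lossy. It nevertheless helps, because DC power is much scarcer at node 2 than at node 1, in the sense that $\lambda_2\gg\lambda_1$.

## III. A geometric characterization of sustainable power demands

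Section III-A finds the half-spaces that bind all trajectories. Sections III-B and III-C construct stable oscillations. The remaining subsections apply this construction.

### A. The half-spaces that bind every trajectory

For a demand $P$ we define the set of ordered normals and a convex cone:

$$\begin{aligned}
\Lambda(P)&=\{\lambda\in\Lambda\mid\lambda_i\le\lambda_l\text{ whenever }P_i<0<P_l\},\\
\mathcal C(P)&=\{p\mid\operatorname{sign}p_i=\operatorname{sign}P_i\text{ for all }i,\ \ \mathbb 1^\top p>0\}.
\end{aligned}$$

**Theorem 3.1 (M2).** If $P$ is sustainable, then $P\in H_\lambda$ for all $\lambda\in\Lambda(P)$.

Suppose in addition that, along the sustaining solution, each generator voltage stays in an interval $[(1-\varrho)v_i,(1+\varrho)v_i]$ with $v_i>0$ and $0\le\varrho<1$. Then $P$ becomes feasible when its negative entries are divided by $1-\varrho^2$.

*Proof.* Let $\langle\cdot\rangle_T$ denote the average over $[0,T]$. We have

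$$G\langle J\rangle_T=\frac{z(T)-z(0)}{T}-F\langle z\rangle_T.$$

Since $z$ is bounded and $G$ is injective, the averages of $z$, $J$ and $V$ converge along some sequence $T\to\infty$. Their limits satisfy $F\bar z+G\bar J=0$ and $\bar V=V^*-(Y^{-1}+[r])\bar J$. Put $p=[\bar V]\bar J-P$.

By the Cauchy–Schwarz inequality, $\langle V_i\rangle_T\langle1/V_i\rangle_T\ge1$. Hence $\bar V_i\bar J_i=\kappa_iP_i$ with $\kappa_i\ge1$. It follows that $p_i\ge0$ at consumers, $p_i\le0$ at generators, and $p_i=0$ elsewhere.

Passivity gives

$$\tfrac{d}{dt}\tfrac12\|z-\bar z\|_Q^2\le-(J-\bar J)^\top(V-\bar V).$$

Averaging, and using $J^\top V=\mathbb 1^\top P$, yields $\mathbb 1^\top p\ge0$.

Finally, $P_c(V^*-Y^{-1}\bar J)=P+p+[r][\bar J]\bar J\ge P+p$. By (1),

$$\lambda^\top(P+p)\le\pi(\lambda)\qquad\text{for all }\lambda\in\Lambda.\tag{5}$$

Let $\lambda\in\Lambda(P)$. Let $c$ be its largest entry at a generator, or $c=0$ if there is no generator. Then

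$$\lambda^\top p=\sum_i(\lambda_i-c)p_i+c\,\mathbb 1^\top p\ge0.\tag{6}$$

Together with (5), this proves the first claim.

If $0<a\le V_i\le b$, then $V_i+ab/V_i\le a+b$. Averaging gives the Kantorovich bound $\kappa_i\le(a+b)^2/(4ab)$, which here equals $1/(1-\varrho^2)$. The modified demand is therefore at most $P+p$, and lies in every $H_\lambda$ by (5). ∎

**Corollary 3.2 (M2).** A sustainable demand with no generator, or with at most one consumer, is feasible.

*Proof.* If there is no generator or no consumer, then $\Lambda(P)=\Lambda$.

Suppose that there is exactly one consumer and that $P\notin\mathcal F$. Since $0\in\operatorname{int}\mathcal F$, we have $tP=P_c(x)\in\partial\mathcal F$ for some $0<t<1$ and $x>0$. Let $\lambda$ be the normal there. Row $i$ of $B(x)\lambda=0$ can be written as

$$\sum_{l\ne i}|Y_{il}|\,x_l(\lambda_i-\lambda_l)=\lambda_i\,(2tP_i/x_i-\mathcal I_i^*).$$

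The right-hand side is nonpositive unless $i$ is the consumer. Thus, if $\lambda$ is maximal at any other node, it is maximal at all neighboring load nodes. By connectedness, $\lambda$ is maximal at the consumer, and so $\lambda\in\Lambda(P)$. But $\lambda^\top P=\pi(\lambda)/t>\pi(\lambda)$, which contradicts Theorem 3.1. ∎

**Remark 3.3.** Local filters cannot enlarge $\mathcal F$ if the lines are purely resistive. In that case the energy in filter $i$ has derivative at most $P_c(U)_i-P_i$. Weighting by $\lambda_i$ and averaging gives $P\in H_\lambda$ for every $\lambda\in\Lambda$. Hence a generator, two consumers and an inductive line are all needed, and (4) has exactly these.

The next lemma finds candidate mean voltages for the converse.

**Lemma 3.4.** Suppose that $P$ has a consumer, and that $\lambda^\top P<\pi(\lambda)$ for all $\lambda\in\Lambda(P)$. Then there exists $x\in\mathcal D$ with $P_c(x)-P\in\mathcal C(P)$.

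*Proof.* Otherwise the nonempty convex sets $P+\mathcal C(P)$ and $\operatorname{int}\mathcal F$ are disjoint. By separation and Proposition 2.1, there is $\lambda\in\Lambda$ with

$$\pi(\lambda)\le\lambda^\top(P+p)\qquad\text{for all }p\in\mathcal C(P).$$

Since $\mathcal C(P)$ is a cone, we obtain $\pi(\lambda)\le\lambda^\top P$, and $\lambda^\top p\ge0$ on its closure. This closure contains $e_l-e_i$ for every consumer $l$ and generator $i$. Hence $\lambda\in\Lambda(P)$, which is a contradiction. ∎

### B. Harmonic balance and its passive stabilization

We look for voltages close to

$$V_i=x_i+\operatorname{Re}(A_ie^{j\omega t}),\qquad U_i=x_i+\operatorname{Re}(\hat U_ie^{j\omega t}),\qquad |A_i|<x_i.$$

The current $P_i/V_i$ then has mean $\kappa_iP_i/x_i$ and first-harmonic phasor $-g_iA_i$, where

$$\kappa_i=\frac{x_i}{\sqrt{x_i^2-|A_i|^2}},\qquad g_i=\frac{2\kappa_i^2P_i}{(\kappa_i+1)x_i^2},\qquad \tfrac12g_i|A_i|^2=(\kappa_i-1)P_i.\tag{7}$$

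The mean is a standard integral. The first harmonic follows by averaging $V_iJ_i=P_i$.

Let $Y_\omega$ be the load block of the admittance matrix of the lines at frequency $\omega$. We call $y=\operatorname{diag}(y_1,\dots,y_n)$ *admissible* if each $y_i\in\mathbb C^{2\times2}$ is symmetric and $\operatorname{Re}y_i\succ0$. The block $y_i$ represents the admittance of filter $i$ at frequency $\omega$. With $W_i=(A_i,\hat U_i)^\top$, the *harmonic balance equations* are

$$Yx-\mathcal I^*+[x]^{-1}[\kappa]P=0,\tag{8a}$$

$$yW+\Phi(x,W)=0,\qquad \Phi_i=\binom{-g_iA_i}{(Y_\omega\hat U)_i}.\tag{8b}$$

Fix a solution $(x,W)$ for $y=y(0)$. Given a path $y(t)$, let $\mathcal J(t)$ be the Jacobian of the left-hand side of (8) at this fixed point, with $y=y(t)$. Let $\mathcal J_{22}(t)$ be its $W$-block.

The following lemma reduces the design of stabilizing filters to finding a path along which these matrices are invertible.

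**Lemma 3.5.** Let $W\ne0$. Suppose that $(x,W)$ lies on a $d$-dimensional torus of solutions of (8), which is invariant under $W\mapsto e^{j\theta}W$, and on which $x$ and the moduli of the entries of $W$ are constant. Let $y(t)$, $0\le t\le2$, be a continuous admissible path, affine near $0$, such that:

- (a) $\det\mathcal J(t)$ has a zero of order $d$ at $0$ and no zero in $(0,1]$;
- (b) $\mathcal J_{22}(t)$ is invertible on $[1,2]$, and $\mathcal J_{22}(2)$ is accretive;
- (c) the Schur complement of $\mathcal J_{22}(1)$ in $\mathcal J(1)$ is accretive.

Then for every $\epsilon_0>0$ there are filters and a nonempty open set of initial states whose solutions are bounded and satisfy, for all $t\ge0$,

$$V>0,\qquad|V_i-x_i|<|A_i|+\epsilon_0,\qquad|U_i-x_i|<|\hat U_i|+\epsilon_0.\tag{9}$$

If $d=1$, there is an exponentially stable periodic solution that satisfies (9).

The proof is given in Appendix C.

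To apply the lemma we need the derivatives of (7). Consider a node with $P_i\neq0$ and $A_i\ne0$, and drop its index. Put

$$\beta=\kappa(\kappa+1),\qquad p=(\kappa-1)P,\qquad dx=x\xi,\qquad dA=A(\alpha+j\phi),\qquad\psi=\alpha-\xi.$$

Then $d\kappa/\kappa=(\kappa^2-1)\psi$, and hence

$$x\,d(\kappa P/x)=-\kappa P\xi+\beta p\psi,\qquad \chi:=dg/g=(\beta-2)\psi-2\xi.\tag{10}$$

Let $m$ be the upper left entry of $y_i$. At fixed $x$, the derivative of $(m-g)A$ has the matrix

$$\begin{pmatrix}\operatorname{Re}m-(\beta-1)g&-\operatorname{Im}m\\ \operatorname{Im}m&\operatorname{Re}m-g\end{pmatrix}.\tag{11}$$

This also holds when $A=0$, with $\beta=2$.

Suppose that $m>0$, and that $m<g$ or $g\le0$. For $R>\beta|g|$, the *detuning path* is the polygon

$$m\ \to\ m+jR\ \to\ m+R+jR.$$

On its first segment the diagonal entries of (11) have the same sign. On its second segment the determinant is at least $R^2-(\beta-2)^2g^2/4$. Thus (11) is invertible along the whole path, and it is accretive at the end.

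### C. Transporting AC power over the given lines

Let $x\in\operatorname{cl}\mathcal D$ be such that $p=P_c(x)-P\in\mathcal C(P)$. Put

$$\kappa_i=1+p_i/P_i,\qquad a_i=x_i\sqrt{1-\kappa_i^{-2}},$$

with $\kappa_i=1$ if $P_i=0$. Then (8a) holds whenever $|A_i|=a_i$, and load $i$ emits the AC power $p_i=g_ia_i^2/2$. The lines have to carry this power from the consumers to the generators.

Choose $\eta\in(0,1)$ so small that

$$\gamma:=\frac2n\sum_i(p_i-\eta|p_i|)>0,\qquad\text{and put}\qquad q_i=2(p_i-\eta|p_i|)-\gamma.\tag{12}$$

Note that $\mathbb 1^\top q=0$. We make the following choices.

| Node | $A_i$ | $m_i$ | $\sigma_i:=g_i/(m_i-g_i)$ |
|---|---|---|---|
| consumer | $ja_i$ | $\eta g_i$ | $-1/(1-\eta)$ |
| generator | $a_i$ | $-g_i/\eta$ | $-\eta/(1+\eta)$ |
| $P_i=0$ | $0$ | $1$ | $0$ |

Define

$$f_i=\frac{\beta_ip_i}{1-\sigma_i(\beta_i-2)},\qquad D=\operatorname{diag}\big(-(1+2\sigma_i)f_i\big).$$

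The denominators are positive. The factor $1+2\sigma_i$ is negative at consumers and positive at generators. Hence $D$ is nonnegative and nonzero, and $B(x)+D\succ0$ by Proposition 2.1. We may therefore define a real matrix $K$ by the equations

$$\begin{gathered}
(B(x)+D)\xi=-[f]\rho,\qquad \psi_i=\frac{\rho_i-(1+2\sigma_i)\xi_i}{1-\sigma_i(\beta_i-2)},\\
(K\rho)_i=2|p_i|\big((\beta_i-2)\psi_i-2\xi_i\big),\qquad \rho\in\mathbb R^n.
\end{gathered}\tag{13}$$

It describes how the filtered loads respond to relative changes $\rho$ in the amplitudes $|\hat U_i|$.

**Definition 3.6.** Let $\omega>0$, and let $\hat U_i=\mu e^{j\theta_i}$ with $\mu>0$. Let $\Gamma$ be a polygonal path in $\{\operatorname{Re}\zeta\ge-\gamma/4\}$ that starts at $0$ and ends in a horizontal ray to the right. Put $N=[\hat U]^*Y_\omega[\hat U]$. We call $(\omega,\hat U,\Gamma)$ a *carrier* of amplitude $\mu$ for $(q,\gamma,K)$ if:

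1. $|\operatorname{Re}(N\mathbb 1)_i-q_i|<\gamma/2$ for all $i$;
2. along $\Gamma$, the determinant of the real-linear map
$$u\mapsto(N-[N\mathbb 1])u+K\operatorname{Re}u+\zeta u\tag{14}$$
has a simple zero at $\zeta=0$ and no other zero.

If $(\omega,\hat U,\Gamma)$ is a carrier for $(q,\gamma,K)$ and $\tau>0$, then $(\omega,\sqrt\tau\,\hat U,\tau\Gamma)$ is a carrier for $\tau(q,\gamma,K)$.

**Lemma 3.7.** Let $\mathbb 1^\top q=0$, $\gamma>0$ and $\mathbb 1^\top K_0\mathbb 1\ne0$. Then there is a common carrier for all $(q,\gamma,K)$ with $K$ sufficiently close to $K_0$.

The proof, in Appendix D, uses the fact that inductive lines are nearly lossless at high frequency.

**Proposition 3.8.** If the data (12), (13) have a carrier, then for every $\epsilon_0>0$ there are filters for which the grid has an exponentially stable periodic solution satisfying (9), with $|A_i|=a_i$ and $|\hat U_i|=\mu$.

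*Proof.* We verify the hypotheses of Lemma 3.5 with $d=1$.

Write the phasors at node $i$ as $(e^{j\theta_i}A_i,\ \mu e^{j\theta_i}u_i)$. Multiply the two rows of (8b) by $e^{-j\theta_i}$ and $\mu e^{-j\theta_i}$, respectively. This congruence replaces $y_i$ by $\operatorname{diag}(1,\mu)\,y_i\operatorname{diag}(1,\mu)$, and $Y_\omega$ by $N$. It preserves admissibility and conditions (a)–(c).

*The solution.* In the new coordinates take

$$y_i(0)=\begin{pmatrix}m_i&b_i\\b_i&c_i\end{pmatrix},\qquad b_i=(g_i-m_i)A_i,\qquad c_i=-b_iA_i-(N\mathbb 1)_i.$$

Then (8) holds with $u=\mathbb 1$. For each row of the table, substitution gives

$$\operatorname{Re}c_i-\frac{(\operatorname{Re}b_i)^2}{m_i}=2(p_i-\eta|p_i|)-\operatorname{Re}(N\mathbb 1)_i>\frac\gamma2.$$

Thus $y(0)$ is admissible, and it remains so if any $\zeta\in\Gamma$ is added to all $c_i$.

*The Jacobian.* Write $du=\rho+j\vartheta$. If $P_i=0$, the first row of (8b) linearizes to $dA_i=0$. Otherwise it linearizes to

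$$\phi_i=\vartheta_i,\qquad\alpha_i=\rho_i+\sigma_i\chi_i.$$

By (10), the second equation is the formula for $\psi_i$ in (13). The linearization of (8a), multiplied by $[x]$, is $B(x)\xi+[\beta][p]\psi=0$. This is the first equation in (13). Hence the $(x,A)$-block of the Jacobian is invertible.

At a node with $P_i\neq0$, the second row of (8b) has the differential

$$b_iA_i(\alpha_i-\rho_i)+\big((N-[N\mathbb 1])du\big)_i.$$

Its first term equals $-A_i^2g_i\chi_i=2|p_i|\chi_i=(K\rho)_i$. This term is absent if $P_i=0$. Therefore, when $\zeta$ is added to all $c_i$, the Schur complement of the $(x,A)$-block is exactly (14).

*The path.* For $0\le t\le1$, let $\zeta$ run along $\Gamma$ from $0$ to a point $\zeta_1$ with large real part. Condition (a) follows from Definition 3.6. For $1\le t\le2$, keep $\zeta=\zeta_1$ and move every $m_i$ along its detuning path.

Let $\operatorname{Re}\zeta_1\to\infty$. The inverse of the $u$-block tends to zero, and the symmetric part of that block becomes arbitrarily large. So (b) follows from the properties of (11), uniformly along the compact detuning paths. The Schur complement in (c) tends to the one obtained by setting $du=0$, which is $[x]^{-1}(B(x)+D)[x]^{-1}\succ0$. Hence (b) and (c) hold when $\operatorname{Re}\zeta_1$ is large enough. ∎

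### D. The exact loadability limit

**Theorem 3.9 (M3).** Let the lines have arbitrary positive inductances, and let $P$ have a consumer. If $\lambda^\top P<\pi(\lambda)$ for all $\lambda\in\Lambda(P)$, then there are filters for which the grid has an exponentially stable periodic solution with $V>0$.

Consequently, the loadability limit in the direction $P$ is

$$t^*(P)=\inf\Big\{\frac{\pi(\lambda)}{\lambda^\top P}\ \Big|\ \lambda\in\Lambda(P),\ \lambda^\top P>0\Big\},\tag{15}$$

where $\inf\emptyset=\infty$. For $0<t<t^*(P)$ some filtered grid supplies $tP$ on such a solution. For $t>t^*(P)$ no passive model sustains $tP$.

*Proof.* Take $x\in\mathcal D$ from Lemma 3.4. By Lemma 3.7 and Proposition 3.8, it suffices to arrange that $\mathbb 1^\top K\mathbb 1\ne0$.

Parametrize $x=V^*-Y^{-1}\bar J$, where $\bar J$ ranges over the subspace on which $\bar J_i=0$ whenever $P_i=0$. At the other nodes we have

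$$\kappa_i=x_i\bar J_i/P_i,\qquad p_i=x_i\bar J_i-P_i,\qquad |p_i|=\operatorname{sign}(P_i)\,p_i.$$

For fixed $\eta$, these formulas and (13) express $\mathbb 1^\top K\mathbb 1$ as a rational function of $\bar J$.

We evaluate this function at $\bar J=0$, which need not be a physical choice. There $f=0$, $B=[V^*]Y[V^*]$ and $\xi=0$. At nodes with $P_i\ne0$ we have $\beta_i=0$ and $\psi_i=1/(1+2\sigma_i)$. The function is thus regular at $0$, with value

$$4\sum_i\frac{|P_i|}{1+2\sigma_i}=4\,\frac{1+\eta}{1-\eta}\sum_{P_i<0}|P_i|-4\,\frac{1-\eta}{1+\eta}\sum_{P_i>0}P_i.$$

This vanishes for at most one $\eta\in(0,1)$. Choose a different $\eta$ that satisfies (12). The rational function is then nonzero on a dense set. The conditions $x\in\mathcal D$, $p\in\mathcal C(P)$ and $\gamma>0$ are open in $\bar J$, so a small perturbation of $x$ proves the first claim.

The second claim follows from the first and Theorem 3.1, since $\Lambda(tP)=\Lambda(P)$ for $t>0$. ∎

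The static limit is (15) with $\Lambda$ in place of $\Lambda(P)$. By a Schur complement, $P$ violates an ordered half-space if and only if

$$\begin{pmatrix}2h(\lambda)&[\lambda]\mathcal I^*\\([\lambda]\mathcal I^*)^\top&2\lambda^\top P\end{pmatrix}\succ0,\qquad \lambda_i\le\lambda_l\ \text{ whenever }P_i<0<P_l,$$

has a solution. The dynamic test is therefore the LMI of [1], [3] with additional linear inequalities.

**Example 3.10 (Unbounded gain).** Take the resistive feeder underlying (4), with $E=1$ and $P=t(1,-1,2)^\top$, $t>0$.

At an equilibrium, the power that reaches node 2 from node 1 is $V_2(V_1-V_2)\ge P_2+P_3=t$. Hence $V_2<V_1<1$, and $t\le1/4$ for every $\delta$.

Now fix any $t>0$, and let $x=(1/2,2X,X)^\top$. Then

$$P_c(x)=\Big(\frac1{4\delta}+X-\frac14,\ \ X-8X^2,\ \ 2X^2\Big)^\top.$$

Choosing first $X$ large and then $\delta$ small gives $P_c(x)-P\in\mathcal C(P)$. Inequality (6) is then strict, so Theorem 3.9 applies. The ratio between the dynamic and static limits is therefore unbounded, already for three loads.

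### E. Crossing the boundary of $\mathcal F$ with small ripple

**Theorem 3.11 (M4).** Let the lines have arbitrary positive inductances. Let $P^0\in\partial\mathcal F$ have normal $\lambda$ and operating point $x^0$.

1. If $\lambda\in\Lambda(P^0)$, then $(1+\tau)P^0$ is not sustainable for any $\tau>0$.
2. Otherwise, there is $C>0$ such that, for all small $\tau>0$, some filtered grid supplies the infeasible demand $(1+\tau)P^0$ on an exponentially stable periodic solution with
$$|V_i(t)-x_i^0|\le C\sqrt\tau,\qquad |U_i(t)-x_i^0|\le C\sqrt\tau.$$
No family of passive models achieves $o(\sqrt\tau)$.

*Proof.* Item 1 follows from Theorem 3.1.

For item 2, there are a consumer $l$ and a generator $i$ with $\lambda^\top(e_l-e_i)<0$. Hence we can choose $v\in\mathcal C(P^0)$ with $\lambda^\top v=-\pi(\lambda)$.

Consider the points $(1+\tau)P^0+b\tau v$. For $b<1$ they lie outside $H_\lambda$. For fixed $b>1$ and small $\tau$ they lie in $\mathcal F$, because $H_\lambda$ is the only supporting half-space at $P^0$. Thus there is $\tau'=\tau(1+o(1))$ such that

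$$(1+\tau)P^0+\tau'v=P_c(x)\quad\text{with } x\in\partial\mathcal D.$$

By (1), $\|x-x^0\|^2=o(\tau)$.

Apply Section III-C with $P=(1+\tau)P^0$, $p=\tau'v$ and a fixed $\eta$. Then $(q,\gamma)/\tau'$ is constant and $a_i=O(\sqrt\tau)$. Moreover,

$$\beta_i\to2,\qquad f/\tau'\to2v,\qquad D/\tau'\to D_0,$$

where $D_0$ is diagonal, nonnegative and nonzero.

The kernel of $B(x)$ converges to the span of $\lambda$, and the other eigenvalues stay away from zero. Block inversion with respect to this kernel gives

$$\tau'(B(x)+D)^{-1}\to\frac{\lambda\lambda^\top}{\lambda^\top D_0\lambda}.$$

It follows from (13) that

$$\frac K{\tau'}\to K_0=\frac{8\,[|v|]\,\lambda\lambda^\top[v]}{\lambda^\top D_0\lambda},\qquad \mathbb 1^\top K_0\mathbb 1=\frac{8(\lambda^\top|v|)(\lambda^\top v)}{\lambda^\top D_0\lambda}\ne0.$$

By Lemma 3.7 and scaling, there is a carrier of amplitude $O(\sqrt\tau)$. Proposition 3.8, with $\epsilon_0=\sqrt\tau$, gives the periodic solution.

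Finally, the second part of Theorem 3.1 shows that the relative ripple $\varrho$ of any sustaining solution satisfies

$$\tau\,\pi(\lambda)\le\frac{\varrho^2}{1-\varrho^2}\,(1+\tau)\sum_{P_i^0<0}\lambda_i|P_i^0|.$$

This excludes $\varrho=o(\sqrt\tau)$. ∎

### F. Operating points that are not long-term voltage stable

**Theorem 3.12 (M5).** Let the lines have arbitrary positive inductances, and let $P$ have a consumer. Let $x^0>0$ be any operating point for $P$ at which $\partial P_c/\partial x$ is invertible. For every $\epsilon_0>0$ there are filters and a nonempty open set of initial states whose solutions are bounded and satisfy

$$|V_i(t)-x_i^0|<\epsilon_0,\qquad|U_i(t)-x_i^0|<\epsilon_0\qquad\text{for all }t\ge0.$$

*Proof.* By the inverse function theorem, there is $x$ arbitrarily close to $x^0$ such that $p=P_c(x)-P$ is positive at the consumers and zero elsewhere. Define $\kappa_i$ and $a_i$ as in Section III-C. The amplitudes $a_i$ tend to zero as $x\to x^0$.

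Take any $\omega>0$, and put $A_i=a_i$ and $\hat U=0$. Let $y_i=\operatorname{diag}(m_i,1)$, where $m_i=g_i$ at consumers and $m_i=1$ elsewhere. This solves (8). The phases of the consumers can be rotated independently, which gives a torus whose dimension $d$ is the number of consumers.

For $0\le t\le1$, put $m_i=g_i-ct$ at the consumers, with $c>0$ small. The Jacobian splits into the following blocks:

- the $\hat U$-block $I+Y_\omega$, which is accretive;
- a block $(1-g_i)I$, with $g_i\le0$, for each node that is not a consumer;
- an entry $-ct$ for the phase of each consumer;
- a block for $x$ and the consumer amplitudes.

In the last block at $t=0$, the amplitude equations read $\chi_i=0$. They give $\psi_i=2\xi_i/(\beta_i-2)$. By (10), the mean current of consumer $i$ then has the derivative

$$\frac{\kappa_i^2P_i}{(\kappa_i+2)x_i^2}>0$$

with respect to $x_i$. At the other nodes this derivative is $-P_i/x_i^2\ge0$. The resulting Schur complement is $Y$ plus a nonnegative diagonal matrix, and is positive definite.

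For small $c$, this proves (a) and (c) of Lemma 3.5. The detuning paths give (b), and the lemma completes the proof. ∎

Thus, on the slow time scale, a suitably filtered oscillating consumer has positive incremental conductance.

## IV. Conclusion

We have determined the loadability limit of a DC grid with ideal constant-power loads over all passive linear dynamics. It is obtained from the static characterization by keeping only the half-spaces with ordered normals. On any given inductive lines, local passive filters approach this limit with locally stable periodic solutions. Static infeasibility therefore rules out sustained operation of a grid that only consumes, but need not do so when constant-power generation is present.

Three questions remain open. We have not found the exact limit under a prescribed voltage band, for which Theorem 3.1 gives only a bound. We have not characterized what shunt capacitors alone can achieve. Finally, our constructions rely on loads that regulate their power at the frequency of the oscillation, and converters with limited bandwidth require a separate analysis.

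## Appendix

### A. Averaging

We use the following form of classical averaging; see [16]. Consider

$$\dot X=\mathcal AX+\varepsilon f(X,\varepsilon),$$

where $f$ is smooth near the orbits considered. Assume that the state space splits into $\mathcal A$-invariant subspaces $X_c\oplus X_s$, that $e^{\mathcal AT}=I$ on $X_c$, and that $\mathcal A$ is Hurwitz on $X_s$. Let $\Pi$ be the projection onto $X_c$ along $X_s$, and put

$$\bar f(z)=\frac1T\int_0^Te^{-\mathcal At}\,\Pi f(e^{\mathcal At}z,0)\,dt,\qquad z\in X_c.$$

**Lemma A.1.**

1. Suppose that $\bar f(z_0)=\Omega_0\mathcal Az_0$ and $\mathcal Az_0\ne0$. Suppose also that $D\bar f(z_0)-\Omega_0\mathcal A$ has a simple zero eigenvalue on $X_c$, and that its other eigenvalues have negative real part. Then for small $\varepsilon>0$ there is an exponentially stable periodic orbit, which tends to $\{e^{\mathcal At}z_0\}$ as $\varepsilon\to0$.
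2. Let $\mathcal T\subset X_c$ be compact, invariant under $e^{\mathcal At}$, and asymptotically stable for $z'=\bar f(z)$. Given a neighborhood of $\mathcal T$, for small $\varepsilon>0$ all solutions that start sufficiently close to $\mathcal T$ remain in it.

*Proof.* For item 1, the flow over the time $T(1-\varepsilon\Omega)$ maps $(z,w)\in X_c\oplus X_s$ to

$$\Big(z+\varepsilon T\big(\bar f(z)-\Omega\mathcal Az+O(|w|+\varepsilon)\big),\ \ e^{\mathcal AT}w+O(\varepsilon)\Big).$$

Divide the first fixed-point equation by $\varepsilon$, and restrict $z-z_0$ to a complement of $\mathcal Az_0$. By rotational symmetry, $\mathcal Az_0$ is the eigenvector for the simple zero eigenvalue. The implicit function theorem therefore gives a solution $(z,w,\Omega)$ within $O(\varepsilon)$ of $(z_0,0,\Omega_0)$.

The Floquet multipliers are of two kinds. Some are close to the eigenvalues of $e^{\mathcal AT}$ on $X_s$. The others equal $1+\varepsilon T(\nu+o(1))$, where $\nu$ is an eigenvalue of $D\bar f(z_0)-\Omega_0\mathcal A$. Hence all multipliers except the trivial one lie inside the unit circle.

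For item 2, use a norm on $X_c$ that is invariant under $e^{\mathcal At}$. Choose a small $r>0$, and a time $T_0$ in which the averaged flow maps the closed $r$-neighborhood of $\mathcal T$ into its $r/2$-neighborhood.

On $[0,T_0/\varepsilon]$ we have $w(t)=e^{\mathcal At}w(0)+O(\varepsilon)$, and $e^{-\mathcal At}z(t)$ follows the averaged solution up to $O(\varepsilon)$. Thus the set $\{\operatorname{dist}(z,\mathcal T)<r,\ |w|<r\}$ is mapped into itself. For small $r$ the solutions stay in the given neighborhood in the meantime. Iteration proves the claim. ∎

### B. Proof of Theorem 2.5

For small $\delta>0$ take

$$\begin{gathered}
E=2-2\delta-6\delta^2,\qquad L=\sqrt{20\delta-\delta^2},\\
C_1=\frac L{20\delta}-\frac1{10},\qquad C_3=\sqrt{4/\delta-1},\qquad C_2=8-\delta C_3.
\end{gathered}$$

Put $x=(2-3\delta,3,2)^\top$, $g=(1,-1-\delta,1)^\top$ and $P_i^0=g_ix_i^2$. Then $V=x$, $I_0=1-6\delta$ is an equilibrium of (4). After elimination of $I_0$, its linearization is described by

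$$M(s)=\begin{pmatrix}\frac1{\delta+sL}+sC_1&-1&0\\-1&4+\delta+sC_2&-2\\0&-2&1+sC_3\end{pmatrix}.$$

Substitution shows that $M(0)u=0$ and $M(j)v=0$ for

$$u=(\delta,1,2)^\top,\qquad v=\big(4+8j,\ 1,\ \tfrac\delta2(1-jC_3)\big)^\top.$$

The state matrix thus has the eigenvalues $0$ and $\pm j$. Its fourth eigenvalue equals its trace, which is $-\delta/L-(4+\delta)/C_2-1/C_3<0$.

Since $B(x)=[x]M(0)[x]$, Proposition 2.1 shows that $P^0\in\partial\mathcal F$, with normal

$$\lambda=[x]^{-1}u=\Big(\frac\delta{2-3\delta},\ \frac13,\ 1\Big)^\top.$$

Define $m_0=u^\top M'(0)u$ and $m_1=v^\top M'(j)v$. As $\delta\to0$,

$$m_0=C_1\delta^2-L+C_2+4C_3\to\infty,\qquad Lm_1\to2v_1^2=32(-3+4j),$$

and

$$a:=\sum_i\lambda_ig_iu_i^2\to\tfrac{11}3,\qquad b:=\sum_i\lambda_ig_i|v_i|^2\to-\tfrac13,\qquad c:=\sum_i\lambda_ig_iv_i^2\to-\tfrac13.$$

Fix $\delta$ so small that

$$m_0>0,\qquad a>0>b,\qquad \operatorname{Re}(c/m_1)>0,\qquad\operatorname{Re}(j/m_1)\ne0.$$

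Choose $k\in\mathbb R$ with $\operatorname{Re}\big((2c+jk)/m_1\big)=0$.

Now take $P=P^0+\varepsilon^2e_3$, and replace $C_2$ by $C_2+\varepsilon k$. Then $\lambda^\top P>\pi(\lambda)$, so by (1) there is no equilibrium. With $V=x+\varepsilon w$, the linear system is driven by the nodal currents

$$\mathcal N=-\varepsilon\big([x]^{-1}[g][w]w+\tfrac12e_3+k\dot w_2e_2\big)+O(\varepsilon^2).$$

On the center subspace write $w=\xi u+\operatorname{Re}(zv)$. The residues of $M(s)^{-1}$ at $0$ and $j$ are $uu^\top/m_0$ and $vv^\top/m_1$. Hence the modal equations are $m_0\dot\xi=u^\top\mathcal N$ and $m_1(\dot z-jz)=2v^\top\mathcal N$. Their average is

$$m_0\xi'=-\big(a\xi^2+\tfrac12b|z|^2+1\big),\qquad m_1z'=-(2c\xi+jk)z.$$

For $r=|z|$ this gives $r'=-2\operatorname{Re}(c/m_1)(\xi-1)r$. The $(\xi,r)$-system has the equilibrium $\xi=1$, $r^2=-2(a+1)/b$, with Jacobian

$$\begin{pmatrix}-2a/m_0&-br/m_0\\-2r\operatorname{Re}(c/m_1)&0\end{pmatrix}.$$

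Its trace is negative and its determinant is positive. Lemma A.1 gives an exponentially stable periodic solution with $V=x+O(\varepsilon)$. Both this solution and the strict inequality $\lambda^\top P>\pi(\lambda)$ persist under small changes of all parameters. ∎

### C. Proof of Lemma 3.5

Choose a partition $2=t_0>\dots>t_{M-1}=\delta>t_M=0$ with $t_{M'}=1$ for some $M'$. Put $\Delta_k=y(t_k)-y(t_{k-1})$. For positive rates $\nu_0,\dots,\nu_M$, consider

$$\begin{aligned}
x'&=-\nu_0\big(Yx-\mathcal I^*+[x]^{-1}[\kappa]P\big),\\
W'&=-y(2)W-\sum_k\Delta_kw_k-\Phi(x,W),\\
w_k'&=\nu_k(W-w_k),\qquad k=1,\dots,M.
\end{aligned}\tag{16}$$

Its equilibria are the solutions of (8) for $y(0)$, with $w_k=W$. We first make the given torus stable, and then realize (16) as the average of a filtered grid.

*Step 1: Stability.* We use the following standard fact [17, Ch. 2]. If $A_{11}$ is invertible and $\nu\to0$, then the eigenvalues of

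$$\begin{pmatrix}A_{11}&A_{12}\\\nu A_{21}&\nu A_{22}\end{pmatrix}$$

split into two groups. One group tends to the eigenvalues of $A_{11}$. The other, divided by $\nu$, tends to the eigenvalues of $A_{22}-A_{21}A_{11}^{-1}A_{12}$.

Add the variables to the linearization of (16) one at a time, in the order

$$W,\ w_1,\dots,w_{M'},\ x,\ w_{M'+1},\dots,w_M.$$

The first block is $-\mathcal J_{22}(2)$, which is Hurwitz by (b). The Schur complement for $x$ is Hurwitz by (c). The Schur complement for $w_k$ is $-(I+R_k\Delta_k)$, where

$$R_k=\mathcal J_{22}(t_{k-1})^{-1}\quad(k\le M'),\qquad R_k=\big(\mathcal J(t_{k-1})^{-1}\big)_{22}\quad(k>M').$$

None of these complements depends on the rates.

Consider first $k=M$. Let $\mathcal P(t)$ be the polynomial that equals $\det\mathcal J(t)$ near $0$. For small $\delta$,

$$\det(I+\zeta R_M\Delta_M)=\frac{\mathcal P(\delta(1-\zeta))}{\mathcal P(\delta)}.$$

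Therefore the eigenvalues of $I+R_M\Delta_M$ are the numbers $s/(s-\delta)$, where $s$ runs through the roots of $\mathcal P$, together with copies of $1$. By (a), exactly $d$ of them are zero. The others tend to $1$ as $\delta\to0$.

Let $m_*>0$ satisfy $\operatorname{Re}y(t)\succeq m_*I$ on $[0,2]$. Fix $\delta$ so small that these other eigenvalues have positive real part and $\|\Delta_M\|<m_*/5$. The inverses that define $R_k$ are uniformly bounded on $[\delta,1]$ and $[1,2]$. We can thus refine the rest of the partition until

$$\|R_k\Delta_k\|<1,\qquad\|\Delta_k\|<m_*/5\qquad(k<M).$$

Choose the rates successively small enough, with $\nu_{k+1}\le\nu_k/2$ for $k\ge1$. Then at most $d$ eigenvalues of the linearization have nonnegative real part. The torus of equilibria supplies a $d$-dimensional kernel. Hence there are exactly $d$ zero eigenvalues, and all others are stable.

For $d=1$, rotational symmetry gives the same spectrum at every point of the circle. The same holds for the torus in Theorem 3.12. Indeed, there the path is diagonal, so (16) is equivariant under independent rotations of the terminal phasors. In general, the spectral splitting persists near the given point, so the center manifold there consists of equilibria and that point is Lyapunov stable. To pass from (16) to the grid when $d>1$, we use attraction of the whole torus. **For $d>1$, hypotheses (a)–(c) must therefore hold at every point of the torus, for one common path.** This narrows the statement of Lemma 3.5, and it is satisfied in Theorem 3.12 by the symmetry just noted. By compactness the choices above are then uniform, and the torus is asymptotically stable.

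*Step 2: Passivity.* The map from $W$ to $y(2)W+\sum_k\Delta_kw_k$ has the block diagonal, symmetric transfer matrix

$$\mathcal Y(s)=y(2)+\sum_k\Delta_k\frac{\nu_k}{s+\nu_k}.$$

Its Hermitian part at $s=j\Omega$ is

$$\operatorname{Re}\Big(y(2)+\sum_k\Delta_k\frac{\nu_k^2}{\nu_k^2+\Omega^2}\Big)+\sum_k\operatorname{Im}\Delta_k\,\frac{\nu_k\Omega}{\nu_k^2+\Omega^2}.$$

By summation by parts, the first term is a convex combination of the matrices $\operatorname{Re}y(t_k)$. Since the rates decrease geometrically,

$$\sum_k\frac{\nu_k|\Omega|}{\nu_k^2+\Omega^2}\le\sum_k\min\Big(\frac{\nu_k}{|\Omega|},\frac{|\Omega|}{\nu_k}\Big)\le4.$$

So the Hermitian part is at least $(m_*/5)I$, also at infinity.

We apply the strict Kalman–Yakubovich–Popov lemma [18], in its complex form, to each node. It states that a Hurwitz realization of such a transfer matrix has a positive definite Hermitian storage function with strict dissipation. Minimality is not required. Thus, for $w^i=(w_{1,i},\dots,w_{M,i})$, there are $S_i\succ0$ and $c>0$ such that

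$$\tfrac12\big((w^i)^*S_iw^i\big)'\le\operatorname{Re}\Big[W_i^*\Big(y_i(2)W_i+\sum_k\Delta_{k,i}w_{k,i}\Big)\Big]-c\big(|W_i|^2+|w^i|^2\big).$$

*Step 3: The filters.* For $\varepsilon>0$ define

$$\begin{aligned}
\dot x_i&=\varepsilon\nu_0(I_i-J_i),\\
\dot W_i&=j\omega W_i+\varepsilon\Big(-y_i(2)W_i-\sum_k\Delta_{k,i}w_{k,i}+2\binom{-J_i}{I_i}\Big),\\
\dot w_{k,i}&=j\omega w_{k,i}+\varepsilon\nu_k(W_i-w_{k,i}),\\
(V_i,U_i)^\top&=x_i\mathbb 1+\operatorname{Re}W_i.
\end{aligned}$$

Regard the real and imaginary parts as states. By Step 2, the storage function $\big(|W_i|^2+(w^i)^*S_iw^i\big)/(4\varepsilon)$ puts this system in the form (3).

Let $Z_i(s)=(sI+\mathcal Y_i(s))^{-1}$. The transfer matrix from the port currents to $\operatorname{Re}W_i$ is the sum of $Z_i((s-j\omega)/\varepsilon)$ and the rational matrix with conjugate coefficients. It is symmetric, so the system is a filter.

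Connect these filters to the lines and loads. At $\varepsilon=0$ the vector $x$ is constant, the complex states rotate with frequency $\omega$, and the line currents obey stable linear equations. After a constant shift, this is the setting of Appendix A. On the center subspace,

$$I=\mathcal I^*-Yx-\operatorname{Re}(Y_\omega\hat U).$$

By (7), the averaged system is exactly (16). Item 2 of Lemma A.1 gives (9) for small $\varepsilon$. If $d=1$, item 1 gives the periodic solution. ∎

### D. Proof of Lemma 3.7

Let $\mathcal L$ be the Laplacian of the graph of load nodes, with the inverse line inductances as weights $\ell_{il}$. It is positive definite on $\mathbb 1^\perp$. By the inverse function theorem on $\mathbb 1^\perp$, for large $T$ there is $\theta=O(1/T)$ with

$$T\sum_l\ell_{il}\sin(\theta_i-\theta_l)=q_i.$$

Put $\hat U_i=\sqrt{T\omega}\,e^{j\theta_i}$. As $\omega\to\infty$, the off-diagonal entries of $N$ tend to $jT\ell_{il}e^{j(\theta_l-\theta_i)}$, and its diagonal entries have imaginary limits. Hence $\operatorname{Re}N\mathbb 1\to q$.

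For each large $T$ we can therefore choose $\omega$ so that item 1 of Definition 3.6 holds, and so that (14) equals

$$-jT\mathcal L+\mathcal E+\zeta,$$

where the real-linear map $\mathcal E$ is bounded uniformly in $T$ and in $K$ near $K_0$. Note that $\mathcal E(w\mathbb 1)=K\mathbb 1\operatorname{Re}w$ for $w\in\mathbb C$.

Split $\mathbb C^n=\mathbb C\mathbb 1\oplus\mathbb 1^\perp$. For $\operatorname{Im}\zeta\le0$, the block on $\mathbb 1^\perp$ is invertible, and its inverse has norm $O(1/T)$. Let $S(\zeta)$ be the Schur complement on $\mathbb C\mathbb 1$. Since $\mathcal E(j\mathbb 1)=0$, we have

$$S(0)w=c\operatorname{Re}w,\qquad c=\tfrac1n\mathbb 1^\top K\mathbb 1+O(1/T).$$

The resolvent identity gives

$$S(\zeta)=S_c(\zeta)+O(|\zeta|/T^2),\qquad S_c(\zeta)w:=\zeta w+c\operatorname{Re}w.$$

A direct computation shows that $\det S_c(\zeta)=|\zeta|^2+\operatorname{Re}(\bar c\zeta)$.

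Put $k_0=\mathbb 1^\top K_0\mathbb 1/n\ne0$, and let $\Gamma$ be the path

$$0\ \to\ \tfrac\gamma4\operatorname{sign}k_0\ \to\ \tfrac\gamma4\operatorname{sign}k_0-j|k_0|\ \to\ +\infty-j|k_0|.$$

For $c$ close to $k_0$, the determinant of $S_c$ on the first segment is $|\zeta|(|\zeta|+|\operatorname{Re}c|)$. On the rest of $\Gamma$ it is bounded below by a positive multiple of $|\zeta|^2$. Hence

$$\|S_c(\zeta)^{-1}\|\le C/|\zeta|\qquad\text{on }\Gamma\setminus\{0\},$$

with $C$ independent of $c$. It follows that $\det S(\zeta)=\det S_c(\zeta)\,(1+O(T^{-2}))$, uniformly along $\Gamma$. For large $T$ and all $K$ near $K_0$, this proves item 2 of Definition 3.6. ∎
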